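\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tnn}[1]{\|#1\|_{\mathrm{TNN}}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Tensor Completion at Nearly Full Tubal Rank\\ via Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for robust tensor completion assume that the tubal rank is small. This paper asks whether it has to be. We study $n\times n\times n_3$ tensors whose Fourier slices have rank $n-d$, where $d$ may be as small as one. Under incoherence conditions on the null spaces, the usual convex program remains exact once $d^2n_3$ exceeds $n$ by logarithmic factors. The fraction of missing and grossly corrupted entries that it tolerates is $(d/n)^3$, up to such factors. The result even covers some tensors of full tubal rank. For random singular subspaces and small $d/n$ we find the threshold with its constant: one error costs as much as $6\log(n/d)$ missing entries. If instead $d^2n_3=o(n)$, a single missing entry defeats the program. Finally, for well-conditioned random tensors in a wide range of sizes, a sequence of convex programs tolerates a fraction $(d/n)^2$ up to a squared logarithm. No method can go beyond $(d/n)^2$.
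\end{abstract}

\section{Introduction}

Convex programming can restore a matrix from incomplete and corrupted entries when its rank is small and its singular vectors are spread out~\cite{CR,CLMW,Li}. Low rank supplies the redundancy: the matrix has far fewer parameters than entries.

The t-product~\cite{KM} carries this theory to third-order tensors by treating a tensor as the family of its Fourier slices. Guarantees were obtained for missing entries in~\cite{ZA} and for gross errors in~\cite{Lu16}. Jiang and Ng~\cite{JN} treated both together, under the name robust tensor completion (RTC). For an $n\times n\times n_3$ tensor, their theorem requires the tubal rank to be at most of order $n/\log^2(nn_3)$.

This paper considers the other end of the range. Does their program correct anything when the tubal rank is $n-1$? For matrices the question is of little interest. A singular matrix satisfies one equation, and this generically cannot locate even one wrong entry. A tensor of tubal rank $n-1$, however, satisfies $n_3$ equations, one for each frequency, and each of them involves all of its entries. These equations could serve as parity checks. The difficulty is that their linearizations depend on the unknown tensor, and that the tubal nuclear norm shrinks all the nonzero singular values as well.

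We show that the program does use these checks, and we determine how well. Suppose that the Fourier slices have nullity $d$. Up to logarithmic factors, the program starts to work when $d^2n_3$ reaches $n$, and it then corrects a fraction $(d/n)^3$ of the entries. A dimension count would allow $(d/n)^2$. We recover the lost factor, for well-conditioned tensors with $d^4n_3\le n^3$, by penalizing only the estimated null spaces.

Sharp thresholds at large rank have been studied for Gaussian measurements and for randomly rotated errors~\cite{DGM,MT,ALMT}. Those arguments need a rotation invariance that entrywise sampling lacks. The distinction matters here, because their prediction is correct for long tubes and wrong for short ones.

Section~2 reviews earlier work and Section~3 fixes notation. The results on the convex program are stated in Section~4 and proved in Section~5. Section~6 gives the iterative method, and Section~7 concludes. The supporting lemmas are proved in the appendices.

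\section{Related Work}

\subsection{Tensor Completion}

Zhang and Aeron~\cite{ZA} and Lu \textit{et al.}~\cite{Lu18} show that an incoherent tensor of tubal rank $r$ can be completed from $rnn_3$ random entries, times logarithmic factors. For matrices with coherence $\mu$, Chen~\cite{Chen} obtains the bound $O(\mu rn\log^2n)$, and Yan \textit{et al.}~\cite{Yan} have recently reached the optimal order $\mu rn\log n$. All these bounds exceed the total number of entries when $r$ is close to $n$. Donoho, Gavish and Montanari~\cite{DGM} give a threshold curve for every fixed ratio $r/n$, but for Gaussian measurements; see also~\cite{ALMT}.

\subsection{Tensor Robust Principal Component Analysis}

Cand\`es \textit{et al.}~\cite{CLMW} and Li~\cite{Li} correct a constant fraction of randomly placed errors in matrices of rank $O(n/\log^2n)$. The tensor counterparts are due to Lu \textit{et al.}~\cite{Lu16} and to Jiang and Ng~\cite{JN}. McCoy and Tropp~\cite{MT} allow rank proportional to $n$, in a model where the error is multiplied by a random orthogonal map of $\R^{n\times n}$. We know of no earlier guarantee for these programs with entrywise damage at rank $(1-o(1))n$.

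\section{The t-SVD Algebraic Framework}

Tensors are real and, unless stated otherwise, of size $n\times n\times n_3$ with $n\ge2$. Given an integer $1\le d<n$, we write
\[
N=n^2n_3,\qquad \ell=\log N,\qquad \sigma=(nn_3)^{-1/2},\qquad \delta=d/n .
\]
Note that $\sigma^2/\delta^2=n/(d^2n_3)$. The letters $C,c$ denote positive absolute constants that may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$.

An index is written $e=(i,j,t)$, and $J_e$ is the unit tensor at $e$. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. The map $\cP_S$ keeps the entries in a set $S$ and sets the others to zero. Horizontal and lateral slices are obtained by fixing $i$ and $j$, respectively.

The Fourier slices of $A$ are $\hat A_k=\sum_tA(:,:,t)\exp(-2\pi\mathrm{i}kt/n_3)$, for $k\in\mathbb Z_{n_3}$. Slices $k$ and $-k$ are conjugate, so the one or two slices with $2k=0$ are real. Slicewise constructions are made for one member of each conjugate pair, and over $\R$ when $2k=0$. Independence of slices is understood in the same way.

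\begin{definition}[t-product \cite{KM}]
The tensors $A*B$, $A^H$ and $I$ have Fourier slices $\hat A_k\hat B_k$, $\hat A_k^H$ and the identity matrix. A tensor $Q$ is orthogonal if $Q^H*Q=I$.
\end{definition}

\begin{definition}[Tubal rank and norms \cite{JN,Lu16}]
The tubal rank of $A$ is $\max_k\operatorname{rank}\hat A_k$. Its spectral norm is $\|A\|=\max_k\|\hat A_k\|$, and its tubal nuclear norm is $\tnn A=n_3^{-1}\sum_k\|\hat A_k\|_*$.
\end{definition}

Parseval's identity gives $\|A\|_F^2=n_3^{-1}\sum_k\|\hat A_k\|_F^2$. It follows that $\ip AB\le\|A\|\tnn B$ and $\tnn{A*B}\le\|A\|_F\|B\|_F$.

\begin{definition}[Polar factor and null projections]
If the Fourier slices of $L_0$ have compact SVDs $U_k\Sigma_kV_k^H$, its polar factor $D$ has slices $U_kV_k^H$. We set
\[
\Pi=I-D*D^H,\qquad \Pi'=I-D^H*D,\qquad \cP Z=\Pi*Z*\Pi',\qquad F(Z)=\tnn{\cP Z}.
\]
\end{definition}

When all slices have the same rank, $\cP$ is the projection called $\cP_{T^\perp}$ in~\cite{JN}.

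\section{Theoretical Analysis}

Each index is, independently, missing with probability $\alpha$, corrupted with probability $\beta$, and clean otherwise. In terms of the sampling rate $\rho$ and corruption rate $\gamma$ of~\cite{JN}, we have $\alpha=1-\rho$ and $\beta=\rho\gamma$. Call the three sets $M$, $\Lambda$ and $\Gamma$. Put $\Omega=\Lambda\cup\Gamma$, $S=M\cup\Lambda$ and $p=\alpha+\beta$.

We observe $X=L_0+E_0$ on $\Omega$, where $E_0$ has support $\Lambda$. The RTC program is
\begin{equation}\label{rtc}
\min_L\ f(L)=\tnn L+\lambda\|\cP_\Omega(X-L)\|_1 .
\end{equation}
Recovery is \emph{exact} if $L_0$ is the unique minimizer. It \emph{fails} if $L_0$ is not a minimizer.

\subsection{Null Space Incoherence Conditions}

The usual incoherence conditions bound the leverage scores of the singular subspaces from above. Near full rank they say almost nothing, so we impose conditions on the null spaces instead. Let $c_0$ be a sufficiently small absolute constant.

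\begin{definition}
The tensor $L_0$ is $(d,\mu,\nu)$-incoherent, with $\mu,\nu\ge1$, if every Fourier slice has nullity at most $d$ and, for all $e\ne e'$,
\begin{gather}
\delta^2/\nu\le\ip{\cP J_e}{J_e}\le\nu\delta^2,\qquad \|\cP J_e\|\le\mu\delta,\label{i1}\\
|\ip{\cP J_e}{J_{e'}}|\le c_0\delta^2/(\nu\ell),\label{i2}\\
\|D\|_\infty\le\sqrt\mu\,\sigma.\label{i3}
\end{gather}
\end{definition}

Condition \eqref{i1} says that the parity checks see all entries about equally. Condition \eqref{i2} says that they tell entries apart. It excludes, for example, nullity one with the same null vectors at all frequencies, where each frontal slice has only one check. Condition \eqref{i3} is the joint incoherence condition of~\cite{JN} with $r$ replaced by $n$.

\begin{definition}
We call $L_0$ a \emph{random tensor of nullity $d$} if it is independent of $(M,\Lambda)$, all its Fourier slices have rank $n-d$, and its law is invariant under $L_0\mapsto O_1*L_0*O_2$ for all orthogonal tensors $O_1,O_2$.
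\end{definition}

An example is the t-product of independent Gaussian tensors of sizes $n\times(n-d)\times n_3$ and $(n-d)\times n\times n_3$. This is the model of the synthetic experiments in~\cite{JN}.

\subsection{Main Results}

The first result concerns a fixed tensor.

\begin{theorem}\label{t1}
Suppose $L_0$ is $(d,\mu,\nu)$-incoherent and $d^2n_3\ge C\mu^3\nu^2n\ell^2$.
\begin{enumerate}
\item[(i)] If $p\le c\delta^3/(\mu\nu^3\ell)$, then with probability at least $1-N^{-10}$ recovery with $\lambda=3\sqrt\mu\,\sigma$ is exact, simultaneously for all values of the errors.
\item[(ii)] If $\alpha\ge s\nu\delta^3$ with $s>0$, then with probability at least $1-16/s$ recovery fails for every $\lambda$.
\end{enumerate}
\end{theorem}

For random tensors the threshold can be located exactly. Let $a_d$ be the expected nuclear norm of a $d\times d$ matrix of independent standard complex Gaussians, and set
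\[
c_d=a_d^2/d^3,\qquad \tau=\sqrt{6\log(n/d)}.
\]
We have $c_1=\pi/4$, and the quarter-circle law gives $c_d\to64/(9\pi^2)$. Also $c\le c_d\le1$ for all $d\ge1$.

\begin{theorem}\label{t2}
Let $L_0$ be a random tensor of nullity $d$, and let $E_0=\cP_\Lambda E$ for a fixed tensor $E$ with no zero entries. Suppose that
\begin{equation}\label{reg}
d\le n/\ell^5\qquad\text{and}\qquad d^2n_3\ge n\ell^7 .
\end{equation}
For each fixed $\epsilon\in(0,1)$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $\alpha+6\beta\log(n/d)\le(1-\epsilon)c_d(d/n)^3$, recovery with $\lambda=(\tau+2)\sigma$ is exact.
\item[(ii)] If $\alpha+6\beta\log(n/d)\ge(1+\epsilon)c_d(d/n)^3$, recovery fails for every $\lambda$.
\item[(iii)] For any $\alpha$ and $\beta$, recovery fails for every $\lambda\le(1-\epsilon)\tau\sigma$.
\end{enumerate}
\end{theorem}

At tubal rank $n-1$, for instance, the program fills in asymptotically $\pi n_3/(4n)$ missing entries and no more. By (iii), the default $\lambda=\sigma/\sqrt\rho$ of~\cite{JN} is too small in this regime, even on complete and clean data.

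The condition on the tube length is necessary up to logarithms.

\begin{theorem}\label{t3}
Let $L_0$ be a random tensor of nullity $d$, with $d^2n_3=o(n)$. Given any $(M,\Lambda)$ with $M\ne\emptyset$, w.h.p.\ recovery fails for every $\lambda$.
\end{theorem}

Theorem~\ref{t1} requires neither large $n$ nor equal ranks of the slices. This gives two corollaries.

\begin{corollary}\label{c1}
Let $L_0$ be a random tensor of any nullity $1\le d<n$, with $d^2n_3\ge Cn\ell^7$. If $p\le c\delta^3/\ell^2$, then recovery with a suitable $\lambda$ of order $\sqrt\ell\,\sigma$ is exact for all error values, with probability at least $1-2N^{-10}$.
\end{corollary}

\begin{corollary}\label{c2}
The same holds with $d=1$ if the law of $L_0$ is invariant as above, but independent fair coins decide whether each conjugate pair of slices has nullity one or zero. Such a tensor has full tubal rank with probability at least $1-2^{-n_3/2}$.
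\end{corollary}

\subsection{Connections with Prior Work}

The curve in Theorem~\ref{t2} is the one suggested by the rotation-invariant theory~\cite{MT,ALMT}. Heuristically, the subgradients of the tubal nuclear norm generate a cone of statistical dimension about $c_d\delta^3N$. Each missing entry uses one dimension, and each error uses about $2\log(1/\beta)$. The same count predicts that a missing entry is harmless whenever $d^3n_3\gg n$. Theorem~\ref{t3} shows that this is false, for example for matrices with $n^{1/3}\ll d\ll n^{1/2}$. Our proofs do not use the heuristic.

Viewing $\cP$ as a parity check follows Cand\`es and Tao~\cite{CT}, where the check matrix is known to the decoder. Coherence bounds like \eqref{i2} are familiar from sparse regression with random supports~\cite{CP}. The contraction principle is a standard tool for $\ell_1$ losses; see, e.g.,~\cite{EG}. Here it replaces the golfing scheme of~\cite{JN,Li}, by showing that a dual certificate need only be accurate entrywise.

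\section{Proofs of the Main Results}

\subsection{Optimality Conditions and Model Randomness}

The subgradients of the matrix nuclear norm at $U\Sigma V^H$ are the matrices $UV^H+W$ with $U^HW=0$, $WV=0$ and $\|W\|\le1$~\cite{Wat}. Applying this to each slice, the derivative of $f$ at $L_0$ in the direction $Z$ is
\begin{equation}\label{der}
f'(Z)=\ip{D-\lambda\sgn E_0}{Z}+F(Z)+\lambda\|\cP_\Gamma Z\|_1 .
\end{equation}
Recovery is exact if $f'(Z)>0$ for all $Z\ne0$, and fails if $f'(Z)<0$ for some $Z$.

Formula \eqref{der} depends on $L_0$ only through $D$. For a random tensor of nullity $d$, the slices of $D$ are independent uniformly distributed partial isometries of rank $n-d$. Indeed, the pairs $(O_1,O_2)$ act transitively on the possible polar factors, so there is only one invariant law.

We may therefore construct $D$ as follows. Let $Q$ be a Haar distributed orthogonal tensor. Let $G,G'$ be $n\times d\times n_3$ tensors with independent standard Gaussian Fourier slices. Take $Q,G,G'$ independent. Let $\hat\Pi_k$ and $\hat\Pi'_k$ project onto the column spaces of $\hat G_k$ and $\hat G'_k$, and let $D$ be the polar factor of
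\[
(I-\Pi)*Q*(I-\Pi').
\]
This tensor has an invariant law, and almost surely its null projections are $\Pi$ and $\Pi'$. The point of the construction is that $Q$ is close to $D$ but independent of $\cP$.

\subsection{Supporting Lemmas}

The first lemma bounds the mass that any tensor can place on the damaged set.

\begin{lemma}\label{l1}
Suppose $L_0$ is $(d,\mu,\nu)$-incoherent and $p\le c_0\delta^2/(\nu^3\ell)$. With probability at least $1-N^{-10}$, every $Z$ satisfies
\begin{equation}\label{nsp}
\|\cP_SZ\|_1\le\tfrac14\|Z\|_1+\theta F(Z),\qquad
\theta=\frac{\nu}{c_0}\Big(\frac1\sigma\sqrt{\frac{p\ell}{\delta^3}}+\frac{\mu\ell}{\delta}\Big).
\end{equation}
\end{lemma}

The remaining lemmas concern the random model. Put $\eta=\ell\sqrt\delta$.

\begin{lemma}\label{l2}
(i) We have $\|D-Q\|_F^2\le8d$. The entries of $D-Q$ are identically distributed, and w.h.p.\ $\|D-Q\|_\infty\le C\eta\sigma$.

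(ii) For every real $s$ and every fixed tensor $A$,
\[
\log\E\exp\big(s(Q*A)_e/\sigma\big)\le\frac{s^2\|A\|^2}2,\qquad
\log\E\exp(sQ_e/\sigma)\ge\frac{s^2}2-\frac{s^4}{4n}.
\]
\end{lemma}

\begin{lemma}\label{l3}
If $dn_3\ge C\ell^7$, then with probability at least $1-N^{-10}$ a random tensor of nullity $d$ is $(d,C\ell,2)$-incoherent, and all entries of $\Pi-\delta I$ and $\Pi'-\delta I$ are at most $C\eta\sigma$ in absolute value.
\end{lemma}

The sharp constant comes from the next lemma. Define
\[
h=a_d/n,\qquad \dn Y=\max_k\|\hat Y_k\|_F+\ell\sqrt d\,\|Y\| .
\]
Then $h^2=c_dn\delta^3=c_dd\delta^2$. Under \eqref{reg} we have
\begin{equation}\label{small}
\eta\le\ell^{-3/2},\qquad \sigma/\delta\le\ell^{-7/2},\qquad dn_3\ge\ell^{12},\qquad \tau\to\infty,\qquad \tau^2\le3\ell .
\end{equation}

\begin{lemma}\label{l4}
Assume \eqref{reg}, and let $Y$ be independent of $(G,G')$. Then w.h.p.:
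\begin{enumerate}
\item[(i)] there is $W=\cP W$ with $\|W\|\le(1+o(1))\dn Y/h$ and $\|W-Y\|_\infty\le C\eta\sigma\dn Y/h$;
\item[(ii)] $F(Y)\le(1+o(1))h\|Y\|_F$.
\end{enumerate}
\end{lemma}

Let $\soft_u(x)=\sgn(x)\max(|x|-u,0)$, applied entrywise.

\begin{lemma}\label{l5}
Assume \eqref{reg}. Each of the following holds w.h.p.
\begin{enumerate}
\item[(i)] $\dn{\soft_{(\tau+1)\sigma}(Q)}=o(h)$.
\item[(ii)] For fixed $x\in(0,1)$, $\|\soft_{x\tau\sigma}(Q)\|_F\ge2h$.
\item[(iii)] If $B$ has independent centered entries with $B_e^2\le C\ell\sigma^2$ and $\E B_e^2\le C\ell\sigma^2\delta^3$, then $\dn B\le(\E\|B\|_F^2)^{1/2}+o(h)$.
\end{enumerate}
\end{lemma}

\subsection{Dual Certificates}

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
The hypotheses allow us to apply Lemma~\ref{l1}, and they give
\[
\lambda\theta=\frac{3\sqrt\mu\,\nu}{c_0}\Big(\sqrt{\frac{p\ell}{\delta^3}}+\frac{\mu\ell\sigma}{\delta}\Big)\le\frac12 .
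\]
By \eqref{i3}, \eqref{der} and \eqref{nsp}, for any error values,
\[
f'(Z)\ge F(Z)-\tfrac\lambda3\|Z\|_1+\lambda\big(\|Z\|_1-2\|\cP_SZ\|_1\big)
\ge(1-2\lambda\theta)F(Z)+\tfrac\lambda6\|Z\|_1 .
\]
This is positive for $Z\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(i)]
Here $p\le\delta^3$. Let $K=\soft_{(\tau+1)\sigma}(Q)$ and $\bar Q=Q-K$. Then $\|\bar Q\|_\infty\le\lambda-\sigma$ and $\|\bar Q\|_F^2\le n$. Put
\[
B=\cP_S\bar Q-\lambda\cP_\Lambda\sgn E,\qquad B^\circ=B-\E[B\mid Q].
\]
Given $Q$, the entries of $B$ are independent, bounded by $2\lambda$, and nonzero with probability at most $p$. Since $\lambda\sqrt N=(\tau+2)\sqrt n$,
\[
\E\big[\|B^\circ\|_F^2\mid Q\big]\le\alpha n+\beta\big(\lambda\sqrt N+\sqrt n\big)^2
=n\big(\alpha+\beta(\tau+3)^2\big)\le(1-\epsilon+o(1))h^2 .
\]
By Lemma~\ref{l5}(i) and (iii), the tensor $Y=K+B^\circ$ satisfies $\dn Y\le(1-\epsilon/3)h$ w.h.p. It is independent of $(G,G')$. Lemma~\ref{l4}(i) thus gives $W=\cP W$ with $\|W\|\le1-\epsilon/4$ and $\|W-Y\|_\infty\le C\eta\sigma$. Now
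\[
D-\lambda\sgn E_0=W+\cP_\Gamma\bar Q+R,\qquad R=(D-Q)+\E[B\mid Q]+(Y-W).
\]
Lemma~\ref{l2}(i) and $\|\E[B\mid Q]\|_\infty\le2p\lambda$ give $\|R\|_\infty\le C\eta\sigma$. Substituting into \eqref{der},
\begin{equation}\label{almost}
f'(Z)\ge\tfrac\epsilon4F(Z)+\sigma\|\cP_\Gamma Z\|_1-C\eta\sigma\|Z\|_1 .
\end{equation}

It remains to absorb the last term. By Lemma~\ref{l3} and \eqref{small}, inequality \eqref{nsp} holds w.h.p.\ with $\sigma\theta\le C\sqrt\ell$. It can be rewritten as $\frac34\|Z\|_1\le\|\cP_\Gamma Z\|_1+\theta F(Z)$. Hence the first two terms of \eqref{almost} sum to at least $c\epsilon\ell^{-1/2}\sigma\|Z\|_1$. Since $\eta\le\ell^{-3/2}$, we get $f'(Z)>0$ for all $Z\ne0$.
\end{proof}

\subsection{Descent Directions}

\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
We may assume $s>16$, so that $\alpha\le1$ forces $\delta<1/2$. Take $Z=-\cP_MD$. For every $\lambda$ we have $f'(Z)=-\|Z\|_F^2+F(Z)$.

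The variable $\|Z\|_F^2$ has mean $m=\alpha\|D\|_F^2\ge\alpha n/2\ge s\nu d\delta^2/2$ and variance at most $\mu\sigma^2m\le\delta^2m$. By Chebyshev's inequality, $\PP(\|Z\|_F^2\le m/2)\le8/s$.

Since $\cP D=0$, the tensor $\cP Z$ is centered. Its slices have rank at most $d$, so
\[
\E F(Z)^2\le d\,\E\|\cP Z\|_F^2\le d\alpha\sum_eD_e^2\ip{\cP J_e}{J_e}\le d\nu\delta^2m .
\]
Thus $\PP(F(Z)\ge m/2)\le8/s$. Outside these two events, $f'(Z)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(iii)]
Let $x=1-\epsilon/2$ and $K=\soft_{x\tau\sigma}(Q)$. Then $\ip QK=\|K\|_F^2+x\tau\sigma\|K\|_1$. W.h.p., $\lambda+\|D-Q\|_\infty\le x\tau\sigma$ for all the values of $\lambda$ in question. For these values, Lemmas~\ref{l4}(ii) and~\ref{l5}(ii) give
\[
f'(-K)\le-\|K\|_F^2+F(K)\le\|K\|_F\big(-2h+(1+o(1))h\big)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}(ii)]
Fix $x\in(0,1)$ with $x^2(1+\epsilon)>1$. By (iii), it suffices to treat $\lambda\ge x\tau\sigma$. Take
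\[
Z=x\tau\sigma\,\cP_\Lambda\sgn E-\cP_MQ,
\]
which is independent of $(G,G')$. For all such $\lambda$,
\[
f'(Z)\le-\|Z\|_F^2+\ip{\cP_\Lambda Q+\cP_S(D-Q)}{Z}+F(Z).
\]
Given $Q$, the variable $\|Z\|_F^2$ is a sum of independent terms with total mean
\[
v=n(\alpha+x^2\tau^2\beta)\ge x^2(1+\epsilon)h^2 .
\]
By Lemma~\ref{l2}(ii), w.h.p.\ $Q$ is such that each term is at most $C\ell\sigma^2$, which is $o(v)$ by \eqref{small}. Hence $\|Z\|_F^2=(1+o(1))v$ w.h.p.

Moreover, $\E\|\cP_\Lambda Q\|_F^2=\beta n=o(v)$ and $\E\|\cP_S(D-Q)\|_F^2\le8pd=o(v)$. With Markov's inequality and Lemma~\ref{l4}(ii), we obtain w.h.p.
\[
f'(Z)\le\|Z\|_F\big(-(1-o(1))\sqrt v+(1+o(1))h\big)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
The hypothesis gives $n\to\infty$, $\delta\to0$ and $\delta=o(\sigma)$. Fix $e\in M$. For one choice of sign, $f'(\pm J_e)=-|D_e|+F(J_e)$ for every $\lambda$.

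By Lemma~\ref{l2}, $Q_e/\sigma$ converges in law to a standard Gaussian, and $\E(D_e-Q_e)^2\le8d/N=8\delta\sigma^2$. So $D_e/\sigma$ has the same limit. On the other hand,
\[
\E F(J_e)=\frac1{n_3}\sum_k\E\sqrt{\hat\Pi_k(i,i)\,\hat\Pi'_k(j,j)}\le\delta=o(\sigma).
\]
Hence $|D_e|>F(J_e)$ w.h.p.
\end{proof}

\subsection{Proofs of the Corollaries}

Corollary~\ref{c1} follows from Theorem~\ref{t1}(i) and Lemma~\ref{l3}, because $dn_3\ge d^2n_3/n$. For Corollary~\ref{c2}, repeat the proof of Lemma~\ref{l3} with each term of \eqref{kernel} multiplied by its coin. This halves the mean. Since $d=1$, the centered terms still have $L^q$ norm at most $Cq^2\delta^2$. The bounds on $\|\cP J_e\|$ and $\|D\|_\infty$ are unchanged. So $L_0$ is $(1,C\ell,4)$-incoherent with the required probability. \qed

\section{Optimization Algorithm}

The tensors whose Fourier slices all have nullity $d$ form a real analytic manifold of dimension $N-d^2n_3$. Suppose that more than $d^2n_3=\delta^2N$ entries are missing. By the constant rank theorem, almost every such tensor then lies on a curve of others with the same observations. No method can therefore tolerate a fraction above $\delta^2$.

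Lemma~\ref{l1} holds almost up to this limit. Program \eqref{rtc} stops at $\delta^3$ because of the term $\ip DZ$ in \eqref{der}, which comes from the nonzero singular values. We remove that term, in the spirit of truncated nuclear norms~\cite{Hu} and prox-linear methods~\cite{Char}.

\medskip\noindent\textbf{Algorithm 1.} The inputs are $\Omega$, $\cP_\Omega X$, $d$ and a number $\kappa\ge1$.
\begin{enumerate}
\item Set $b=5\kappa\sqrt\ell\,\sigma$, $\omega=\ell^{-5/4}$ and $\lambda=\sigma\sqrt\delta/4$.
\item Obtain $L^{(0)}$ by clipping the entries of $\cP_\Omega X$ to $[-b,b]$. Let $\mathcal C$ be the polytope of tensors $L$ with $\|L\|_\infty\le b$ such that every horizontal and lateral slice of $L-L^{(0)}$ has $\ell_1$-norm at most $\omega$.
\item Given $L^{(m)}$, let $\tilde\Pi$ and $\tilde\Pi'$ project, in each Fourier slice, onto its last $d$ left and right singular vectors. Take
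\[
L^{(m+1)}\in\operatorname*{argmin}_{L\in\mathcal C}\ \tnn{\tilde\Pi*L*\tilde\Pi'}+\lambda\|\cP_\Omega(X-L)\|_1 .
\]
\end{enumerate}

\begin{theorem}\label{t4}
Fix $\kappa$. Let $L_0$ be a random tensor of nullity $d$ whose Fourier slices have their nonzero singular values in $[1,\kappa]$. Suppose that
\[
d\le n/\ell^5,\qquad dn_3\ge\ell^8,\qquad p\le\min(\delta^2,\sigma)/\ell^2 .
\]
Then w.h.p., for all error values and all $m\ge0$,
\[
\|L^{(m+1)}-L_0\|_1\le\tfrac12\|L^{(m)}-L_0\|_1 .
\]
\end{theorem}

The minimum equals $\delta^2$ when $d^4n_3\le n^3$, and the tolerance is then optimal up to the factor $\ell^2$. At tubal rank $n-1$ with $\ell^8\le n_3\le n^3$, the method corrects about $n_3/\ell^2$ entries. This includes sizes at which \eqref{rtc} cannot fill in one.

\begin{proof}
By Lemma~\ref{l2}(ii) and invariance, $\|L_0\|_\infty\le b$ w.h.p. Then $L_0-L^{(0)}$ is supported on $S$ and has entries at most $2b$. By Chernoff's bound, w.h.p.\ each horizontal or lateral slice contains at most $C(p\sigma^{-2}+\ell)$ points of $S$. Since $\sigma^2=\delta/(dn_3)\le\ell^{-13}$, we have $b(p\sigma^{-2}+\ell)=o(\omega)$. Hence $L_0\in\mathcal C$. Lemmas~\ref{l1} and~\ref{l3} also apply, and give $\lambda\theta\le C(\ell^{-1/2}+\ell^2/\sqrt{dn_3})\le1/4$. The rest of the proof is deterministic.

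Let $L\in\mathcal C$ and $Z=L-L_0$. Then $\|Z\|_\infty\le2b$, and the horizontal and lateral slices of $Z$ have $\ell_1$-norm at most $2\omega$. Schur's test gives $\|Z\|\le2\omega$. By Lemma~\ref{l3},
\begin{equation}\label{rho}
\|\Pi*Z\|_F^2=\delta\|Z\|_F^2+\ip Z{(\Pi-\delta I)*Z}\le\zeta\|Z\|_1,\qquad \zeta=2b\delta+C\omega\eta\sigma .
\end{equation}
The same bound holds for $\|Z*\Pi'\|_F^2$. Note that $\zeta/\lambda\le C(\kappa\sqrt{\ell\delta}+\ell^{-1/4})=o(1)$.

Write $\tilde Z=L^{(m)}-L_0$. The first $n-d$ singular values of each slice of $L^{(m)}$ exceed $1/2$, and $\Pi*L^{(m)}=\Pi*\tilde Z$. The slices of $\Pi$ and $\tilde\Pi$ have equal rank, so
\[
\|\tilde\Pi*(I-\Pi)\|_F=\|\Pi*(I-\tilde\Pi)\|_F\le2\|\Pi*\tilde Z\|_F .
\]
The same holds in the spectral norm, and for the right projections. In particular, all principal angles have sine at most $4\omega$, which gives $\tnn{\tilde\Pi*\cP Z*\tilde\Pi'}\ge F(Z)/2$.

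Omitting the signs $*$, and using $\Pi L_0=L_0\Pi'=0$, we have
\[
\tilde\Pi L\tilde\Pi'-\tilde\Pi(\cP Z)\tilde\Pi'
=\tilde\Pi(I-\Pi)Z\Pi'\tilde\Pi'+\tilde\Pi\Pi Z(I-\Pi')\tilde\Pi'+\tilde\Pi(I-\Pi)L(I-\Pi')\tilde\Pi' .
\]
Each term on the right contains two factors whose Frobenius norms are controlled by \eqref{rho}. Since $\|L\|\le\kappa+1$, the right side has tubal nuclear norm at most $C\kappa\zeta(\|Z\|_1+\|\tilde Z\|_1)$.

Apply this to $L=L^{(m+1)}$ and to $L=L_0$, and compare their objective values. With $Z=L^{(m+1)}-L_0$, inequality \eqref{nsp} yields
\[
0\ge\tfrac12F(Z)-C\kappa\zeta\big(\|Z\|_1+\|\tilde Z\|_1\big)+\lambda\big(\tfrac12\|Z\|_1-2\theta F(Z)\big).
\]
As $\lambda\theta\le1/4$ and $\zeta=o(\lambda)$, we conclude that $\|Z\|_1\le\frac12\|\tilde Z\|_1$.
\end{proof}

\section{Conclusions}

Exact robust tensor completion does not require low tubal rank. With long tubes, a rank deficiency of one suffices, even if it occurs at only half of the frequencies. The fraction of damage that the convex program tolerates is cubic in the relative nullity, and an iterative variant nearly attains the quadratic limit.

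Some cases remain open. We have not located the transition between Theorems~\ref{t2} and~\ref{t3} more precisely than up to logarithms. Algorithm~1 needs the nullity and a range for the singular values, and it is proved near-optimal only for $d^4n_3\le n^3$. Our results are for square slices, and we report no numerical experiments.

\appendix

\section{Proof of Lemma~\ref{l1}}

The appendices use three standard bounds for a sum of independent centered terms $X_k$~\cite{BLM,Tro,Ver}.
\begin{enumerate}
\item[(B1)] Suppose the $X_k$ are matrices of size at most $N$ with $\|X_k\|\le b$, and that $\sum\E X_kX_k^H$ and $\sum\E X_k^HX_k$ have norm at most $v$. Then $\|\sum X_k\|\le C(\sqrt{v\ell}+b\ell)$, both in expectation and with probability $1-N^{-20}$.
\item[(B2)] For scalars with $\|X_k\|_{L^q}\le qb_k$ for all $q\ge1$, we have $|\sum X_k|\le C\ell(\sum b_k^2)^{1/2}$ with probability $1-N^{-20}$.
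\item[(B3)] For scalars and $q\ge2$, we have $\|\sum X_k\|_{L^q}\le C\sqrt q\,(\sum\|X_k\|_{L^q}^2)^{1/2}$.
\end{enumerate}

Write $\pi_{ee'}=\ip{\cP J_e}{J_{e'}}$ and $w=\delta^2/\nu$. Let
\[
\mathcal B=\{Z:\tfrac14\|Z\|_1+\theta F(Z)\le1\},\qquad \Psi=\sup_{Z\in\mathcal B}\|\cP_SZ\|_1 .
\]
By homogeneity it suffices to show $\Psi\le1$. Let $\xi$ be a tensor of independent random signs. Symmetrization and the contraction principle~\cite[Chapter~11]{BLM} give
\[
\E\Psi\le4p+2\,\E\sup_{Z\in\mathcal B}\ip{\cP_S\xi}Z .
\]
Split $\cP_S\xi=W+R$, where $W=\sum_{e\in S}\xi_e\pi_{ee}^{-1}\cP J_e$.

The entries of $R$ are $R_{e'}=-\sum_{e\in S,\,e\ne e'}\xi_e\pi_{ee'}/\pi_{ee}$. The terms are at most $c_0/\ell$, and $\sum_e\pi_{ee'}^2=\pi_{e'e'}\le\nu\delta^2$. Applying (B1) to the diagonal matrix with entries $R_{e'}$,
\[
\E\|R\|_\infty\le C\big(\sqrt{p\nu^3\ell/\delta^2}+c_0\big)\le C\sqrt{c_0}.
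\]
For $W$, apply (B1) to the block diagonal matrix of its Fourier slices. The $k$th slice of $\sum_e\cP J_e*(\cP J_e)^H$ is $n_3\tr(\hat\Pi'_k)\hat\Pi_k$, and similarly in the other order. Therefore
\[
\E\|W\|\le Cw^{-1}\big(\sqrt{pdn_3\ell}+\mu\delta\ell\big)=Cc_0\theta .
\]
Since $\ip{\cP_S\xi}Z\le\|W\|F(Z)+\|R\|_\infty\|Z\|_1$, we obtain $\E\Psi\le C\sqrt{c_0}\le1/2$.

Next, $\pi_{ee}Z_e=\ip{\cP J_e}Z-\sum_{e'\ne e}\pi_{ee'}Z_{e'}$. For $Z\in\mathcal B$ this gives
\[
|Z_e|\le\frac{\mu\delta}wF(Z)+\frac{c_0}\ell\|Z\|_1\le b:=\frac{5c_0}\ell .
\]
So $\Psi/b$ is a supremum of sums of independent $[0,1]$-valued terms, and hence is self-bounding. Such a variable with mean $m$ exceeds $m+u$ with probability at most $\exp(-u^2/(2m+2u/3))$~\cite[Theorem~6.12]{BLM}. It follows that $\PP(\Psi>1)\le\exp(-3/(16b))\le N^{-10}$ when $c_0$ is small. \qed

\section{Proof of Lemma~\ref{l2}}

(i) Work in one slice, and let $A=(I-\Pi)Q(I-\Pi')$. The vectors $x$ with $\Pi'x=0$ and $\Pi Qx=0$ form a subspace of codimension at most $2d$. On it, $Ax=Qx$ and $A^HAx=x$, so $Dx=Qx$. Thus each slice of $D-Q$ has rank at most $2d$ and norm at most $2$. Its squared Frobenius norm is at most $8d$.

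The tensor $D-Q$ has the law of $O_1*(D-Q)*O_2$ with independent Haar $O_1,O_2$. In particular its entries are identically distributed. Given $D-Q$, an entry of the $k$th slice of this product is $x_k^H(\hat D_k-\hat Q_k)y_k$, with independent uniform unit vectors $x_k,y_k$. It is centered and has $L^q$ norm at most $Cq\sqrt d/n$. By Fourier inversion and (B2), w.h.p.\ all entries of the tensor are at most $C\ell\sqrt d/(n\sqrt{n_3})=C\eta\sigma$.

(ii) Let $\vartheta$ be $\sqrt m$ times a coordinate of a uniform unit vector in $\R^m$. Its moments give
\[
\E\exp(u\vartheta)=\sum_{q\ge0}\frac{(u^2/2)^q}{q!}\prod_{i=0}^{q-1}\Big(1+\frac{2i}m\Big)^{-1}.
\]
The product lies between $\exp(-q(q-1)/m)$ and $1$. Jensen's inequality for the Poisson law therefore yields
\[
u^2/2-u^4/(4m)\le\log\E\exp(u\vartheta)\le u^2/2 .
\]
By Fourier inversion, $Q_e/\sigma$ is a weighted sum of independent such variables. A real slice contributes one with $m=n$ and weight $n_3^{-1/2}$. A conjugate pair contributes one with $m=2n$ and weight $(2/n_3)^{1/2}$. The squared weights sum to one. For $Q*A$, each weight is multiplied by the norm of a column of $\hat A_k$, which is at most $\|A\|$. Both claims follow. \qed

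\section{Proof of Lemma~\ref{l3}}

The slices $\hat\Pi_k,\hat\Pi'_k$ are independent uniform projections of rank $d$. For a unit vector $x$, concentration on the sphere bounds the $L^q$ norm of $\|\hat\Pi_kx\|-\sqrt\delta$ by $C\sqrt{q/n}$. After squaring and polarizing, every entry of $\hat\Pi_k-\delta I$ has $L^q$ norm at most $Cq\sqrt d/n$. The same holds for $\hat\Pi'_k$.

The bounds on $\Pi-\delta I$ and $\Pi'-\delta I$ now follow from (B2). Taking $q$ of order $\ell$ also gives
\[
\|\cP J_e\|=\max_k\sqrt{\hat\Pi_k(i,i)\hat\Pi'_k(j,j)}\le C\ell\delta .
\]
For $e=(i,j,t)$ and $e'=(i',j',t')$,
\begin{equation}\label{kernel}
\pi_{ee'}=\frac1{n_3}\sum_k\exp\big(2\pi\mathrm ik(t'-t)/n_3\big)\,\hat\Pi_k(i',i)\,\hat\Pi'_k(j,j').
\end{equation}
The mean is $\delta^2$ if $e=e'$, and zero otherwise. Each product, after centering, has $L^q$ norm at most $Cq^2\delta^2/\sqrt d$. By (B3) with $q$ of order $\ell$, all $\pi_{ee'}$ lie within $C\ell^{5/2}\delta^2/\sqrt{dn_3}$ of their means, with probability $1-N^{-15}$. This proves \eqref{i1} and \eqref{i2}.

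Finally, $D$ has the law of $O*D$ for an independent Haar $O$. So \eqref{i3} follows from Lemma~\ref{l2}(ii) and a union bound. \qed

\section{Proof of Lemma~\ref{l4}}

Let $a_d^{\R}$ be the analogue of $a_d$ for real Gaussians. We first compare the two. A square Gaussian matrix has the singular values of a bidiagonal matrix with entries distributed as $\chi_m$ in the real case and $\chi_{2m}/\sqrt2$ in the complex case~\cite{DE}. Here $m=d,\dots,1$ on the diagonal and $m=d-1,\dots,1$ below it. In both cases the entry is within $C$ of $\sqrt m$ in $L^1$. The nuclear norm is at most the entrywise $\ell_1$-norm, so $|a_d^{\R}-a_d|\le Cd$. Hence
\begin{equation}\label{real}
|a_d^{\R}/a_d-1|\le C/\sqrt d .
\end{equation}

Condition on $Y$. The Hanson--Wright inequality and a net argument~\cite{Ver} show that w.h.p., for all $k$, the singular values of $\hat G_k$ and $\hat G'_k$ are $(1+o(1))\sqrt n$, the rows of $\hat G'_k$ have norm at most $C\sqrt{d\ell}$, and
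\begin{equation}\label{YG}
\|\hat Y_k\hat G'_k\|\le\|\hat Y_k\|_F+C\sqrt{d+\ell}\,\|\hat Y_k\|\le\dn Y .
\end{equation}

(i) Work in one slice, dropping hats and the index. Let $a$ be $a_d^{\R}$ or $a_d$ according to the field, and write $|A|=(A^HA)^{1/2}$. Put $A=YG'=\Theta|A|$, where $\Theta$ has $d$ orthonormal columns and depends only on $G'$. Given $G'$, the matrix $G_0=G^H\Theta$ is a standard $d\times d$ Gaussian. Let $G_0=O|G_0|$ be its polar decomposition, and define the slice of $W$ by
\[
W=a_d^{-1}\,G\,O\,|A|\,G'^H .
\]
Then $W=\cP W$, and \eqref{YG} gives $\|W\|\le(1+o(1))n\dn Y/a_d$, as required.

To estimate $W-Y$, write
\[
GO=\Theta|G_0|+(I-\Theta\Theta^H)GO .
\]
Given $G'$, the second term is a projected standard Gaussian matrix, independent of $G_0$. By invariance, $\E|G_0|=(a/d)I$. The map $G_0\mapsto|G_0|$ is $\sqrt2$-Lipschitz in the Frobenius norm~\cite{AY}. By Gaussian concentration, $GO=(a/d)\Theta+\Xi$, where, given $G'$, each $x^H\Xi y$ is centered and subgaussian with constant $C\|x\|\|y\|$. Consequently
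\[
W-Y=\Big(\frac a{a_d}-1\Big)Y+\frac a{a_d}\,Y\Big(\frac{G'G'^H}d-I\Big)+\frac1{a_d}\,\Xi\,|A|\,G'^H .
\]
We bound the contribution of each term to an entry of the tensor $W-Y$.
\begin{itemize}
\item The first term occurs in at most two slices. By \eqref{real}, it contributes at most $C\|Y\|/(n_3\sqrt d)$.
\item An entry of the second term is an average of $d$ independent centered variables with $L^q$ norms at most $Cq\|Y\|$. By (B2), over all slices it contributes at most $C\ell\|Y\|/\sqrt{dn_3}$.
\item Given $G'$ satisfying the bounds above, an entry of the third term is centered and subgaussian with constant $C\sqrt{d\ell}\,\dn Y/a_d$. The slices are independent, so it contributes at most $C\ell\dn Y/(d\sqrt{n_3})$.
\end{itemize}
These bounds hold for all entries w.h.p. Their sum is at most $C\ell\dn Y/(d\sqrt{n_3})\le C\eta\sigma\dn Y/h$.

(ii) By the singular value bounds, $F(Y)\le(1+o(1))\Phi/n$, where
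\[
\Phi=\frac1{n_3}\sum_k\|\hat G_k^H\hat Y_k\hat G'_k\|_* .
\]
In the notation above, a term equals $\tr\,(G_0A^HAG_0^H)^{1/2}$, with $G_0$ independent of $A$. This is concave in $A^HA$, whose mean is $\|\hat Y_k\|_F^2I$. So the term has mean at most $a\|\hat Y_k\|_F$. The Cauchy--Schwarz inequality and \eqref{real} give
\[
\E\Phi\le\big(1+C/(n_3\sqrt d)\big)a_d\|Y\|_F=(1+o(1))a_d\|Y\|_F .
\]
By the Gaussian Poincar\'e inequality, the variance of a term is at most
\[
\E\|\hat Y_k\hat G'_k\|_F^2+\E\|\hat G_k^H\hat Y_k\|_F^2=2d\|\hat Y_k\|_F^2 .
\]
Thus $\Phi$ has variance at most $Cd\|Y\|_F^2/n_3=o(a_d^2)\|Y\|_F^2$. Chebyshev's inequality completes the proof. \qed

\section{Proof of Lemma~\ref{l5}}

Condition on the determinants of the real slices of $Q$. This does not change the law of a single entry. The conditional law is also invariant under changing the signs of two horizontal slices, so odd functions of an entry remain centered.

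The groups $SO(n)$ and $U(n)$ satisfy a Poincar\'e inequality with constant $C/n$~\cite[Chapter~5]{Mec}. By tensorization and Parseval's identity, the conditional law of $Q$ satisfies one with constant $C\sigma^2$ for the metric $\|\cdot\|_F$. Huang and Tropp~\cite[Theorem~7.1]{HT} derive matrix moment bounds from such an inequality. For a Lipschitz function $\phi$ of $Q$ with Hermitian matrix values and an integer $q\ge1$, their bound gives
\begin{equation}\label{ht}
\Big(\E\tr(\phi-\E\phi)^{2q}\Big)^{1/2q}\le Cq\sigma\Big(\E\tr\Big[\sum_e(\partial_e\phi)^2\Big]^q\Big)^{1/2q}.
\end{equation}
Here we have bounded the sum over tangent directions by the sum over all coordinates.

(i) Let $K=\soft_{(\tau+1)\sigma}(Q)$. Let $m$ be the largest number of nonzero entries in a horizontal or lateral slice of $K$. Take $q=\lceil\ell\rceil$ and $u=\delta^{3/2}+\ell\sigma$.

The Frobenius norm of a horizontal or lateral slice of $\soft_{\tau\sigma}(Q)$ is $1$-Lipschitz in $Q$. By Lemma~\ref{l2}(ii), its second moment is at most $Cnn_3\sigma^2\exp(-\tau^2/2)=C\delta^3$. The largest of these $2n$ norms is at least $\sigma\sqrt m$. So the scalar case of \eqref{ht} gives
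\[
\|\sigma\sqrt m\|_{L^{2q}}\le Cu .
\]

Now apply \eqref{ht} to the centered matrix
\[
\phi=\begin{pmatrix}0&\hat K_k\\ \hat K_k^H&0\end{pmatrix}.
\]
The matrix $\sum_e(\partial_e\phi)^2$ is diagonal, and its entries count the nonzero entries in the horizontal and lateral slices of $K$. Hence $\|\hat K_k\|$ has $L^{2q}$ norm at most $C\ell u$. The case $q=1$ of \eqref{ht} gives
\[
\E\|\hat K_k\|_F^2\le C\sigma^2N\exp\big(-(\tau+1)^2/2\big)\le C\exp(-\tau)\,n\delta^3=o(h^2).
\]
The scalar function $\|\hat K_k\|_F$ has squared gradient at most $m$. It therefore deviates from its mean by at most $C\ell u$ in $L^{2q}$. Taking a maximum over $k$ costs a factor $n_3^{1/2q}\le C$, so
\[
\E\dn K\le o(h)+C\ell^2\sqrt d\,u\le o(h)+Ch\big(\ell^2\sqrt\delta+\ell^3\sigma/\delta\big)=o(h).
\]
Markov's inequality proves (i).

(ii) Fix $y\in(x,1)$. By Lemma~\ref{l2}(ii) and $\tau^2=o(n)$, we have $\tau^{-2}\log\E\exp(s\tau Q_e/\sigma)\to s^2/2$ for every real $s$. The G\"artner--Ellis theorem then gives
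\[
\PP(Q_e>y\tau\sigma)=\exp\big(-(y^2/2+o(1))\tau^2\big)=\delta^{3y^2+o(1)} .
\]
Eventually $(y-x)\tau\ge1$, so $\E\|\soft_{x\tau\sigma}(Q)\|_F^2\ge n\delta^{3y^2+o(1)}$. The ratio of this bound to $h^2$ tends to infinity. The norm itself is $1$-Lipschitz, so its variance is at most $C\sigma^2=o(h^2)$. Chebyshev's inequality proves (ii).

(iii) By (B1), w.h.p.\ $\|B\|\le u':=C(\ell\delta^{3/2}+\ell^{3/2}\sigma)$. On this event every $|\hat B_k(i,j)|$ is at most $u'$. For fixed $k$, the variables $\min(|\hat B_k(i,j)|,u')^2$ are independent, and their means sum to at most $v=\E\|B\|_F^2$. The scalar case of (B1) and a union bound give, w.h.p.,
\[
\max_k\|\hat B_k\|_F^2\le v+C\big(u'\sqrt{v\ell}+u'^2\ell\big).
\]
Thus $\dn B\le\sqrt v+C\ell\sqrt d\,u'$. By \eqref{small}, the last term is at most $Ch(\ell^2\sqrt\delta+\ell^{5/2}\sigma/\delta)=o(h)$. \qed

\end{document}
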